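\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\setu}{\mathcal{U}}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\sety}{\mathcal{Y}}
\newcommand{\Rhv}{R_{\mathrm{hv}}}
\newcommand{\Shv}{S_{\mathrm{hv}}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}

\title{A Short Proof of Variable Length Resolvability\\
for Finite Target Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation of a memoryless source on a finite alphabet by a variable length encoder of fair bits is considered. B\"ocherer and Amjad showed that the least number of bits per symbol that permits vanishing un-normalized informational divergence is the source entropy, and that a fixed-to-variable length code attains it. A short, self-contained proof of both statements is given. The main step is one application of the non-negativity of divergence, which compares the encoder output with a tilted target distribution. This step replaces the chain rules on trees, Pinsker's inequality, and the continuity argument of the original proof.
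\end{abstract}

\section{Introduction}

An encoder turns fair bits into words of varying length. Its output should imitate a memoryless source $P_Y$ on a finite alphabet.
\begin{quote}
Why does a good imitation cost $\entop(P_Y)$ bits per symbol, even if the encoder is free to choose the word lengths?
\end{quote}
For block codes, and more generally for channel outputs, this cost was studied by Wyner \cite{wyner} under normalized informational divergence, by Han and Verd\'u \cite{hanverdu} also under variational distance, and by Hou and Kramer \cite{hou} under un-normalized divergence. B\"ocherer and Amjad \cite{source} determined it for variable length encoders.

Both halves of their proof depend on one implication: if the divergence per symbol vanishes, then the entropy per symbol tends to $\entop(P_Y)$. They import it from \cite{revisited}; a later account is \cite{trees}. There, a leaf-average node-sum interchange theorem decomposes length, entropy, and divergence over the nodes of the code tree. Pinsker's inequality is applied at each node, Markov's inequality controls the atypical nodes, and continuity of entropy handles the others. For words of fixed length, Schulte \emph{et al.} \cite[Sec.~III-A]{schulte} give a shorter argument through the average letter distribution. It uses subadditivity, concavity, and continuity of entropy, and again Pinsker's inequality. Liu \emph{et al.} \cite{liu} study the average letter distribution of invertible variable length codes by means of word-valued sources. All of these arguments extract letter distributions from the encoder, which must then be compared with the target.

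In this work, we extract nothing from the encoder. We compare its output with the memoryless source whose letter probabilities are proportional to $P_Y(a)^t$. Non-negativity of this divergence bounds the entropy per symbol from below if $t>1$ and from above if $t<1$, and the bounds meet as $t\to1$. Tilting is a classical idea, see, e.g., Campbell \cite{campbell}, and tilted distributions also appear as cost minimizers in \cite[Theo.~6]{liu}. For words of length one, our inequality is one half of the variational formula for R\'enyi entropy \cite[Theo.~1]{shayevitz}. Our contribution is to observe that it holds for every complete codebook at no extra effort, and that it suffices for the theorem of \cite{source}.

We state that theorem in Sec.~\ref{sec:model} and prove the converse in Sec.~\ref{sec:converse}. In Sec.~\ref{sec:code}, we recall the code of \cite{source} and prove the two properties of it that we need. Achievability follows in Sec.~\ref{sec:achievability}, and Sec.~\ref{sec:discussion} compares the proofs. From information theory, the proof takes only that divergence is non-negative and that a deterministic mapping cannot increase entropy.

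\section{Variable Length Resolution Coding}
\label{sec:model}

We use the model of \cite{source}. Logarithms are to base $2$.

\subsection{Target Distribution}

Let $P_Y$ be a distribution on a finite alphabet $\sety$. To \emph{split} a word $x$ is to replace it by the words $xa$, $a\in\sety$. A set $\setx$ of words is \emph{complete} if it arises from the empty word by finitely many splits, at least one. Such sets are the leaf sets of complete trees. Write $\ell(x)$ for the length of $x$. Every distribution $Q$ on $\sety$ induces
\begin{align*}
Q^\setx(x):=Q(x_1)\dotsb Q(x_{\ell(x)}),\qquad x\in\setx.
\end{align*}
A split leaves the sum of these products unchanged, so $Q^\setx$ is a distribution on $\setx$. The target on $\setx$ is $P_Y^\setx$.

\subsection{Variable Length Encoder}

An encoder is a mapping $f\colon\setu\to\setx$ from a complete set of binary words to a complete set of words over $\sety$. Its input $U$ has distribution $P_U(u)=2^{-\ell(u)}$ and its output is $X=f(U)$. It is \emph{fixed-to-variable length} if $\setu=\{0,1\}^m$. We abbreviate
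\begin{align*}
L:=\expop[\ell(X)]\geq1,\qquad\Delta:=\kl(P_X\Vert P_Y^\setx).
\end{align*}
By the definition of divergence,
\begin{align}
\expop\bigl[-\log P_Y^\setx(X)\bigr]=\entop(P_X)+\Delta.\label{eq:cross}
\end{align}

\subsection{Rates and Resolvability}

Let $M_X$ be the least positive integer such that all values of $P_X$ are multiples of $1/M_X$. The \emph{resolution rate}, the \emph{entropy rate}, and the \emph{Han--Verd\'u rate} are
\begin{align*}
R:=\frac{\expop[\ell(U)]}{L},\quad
\bar R:=\frac{\entop(P_X)}{L},\quad
\Rhv:=\frac{\log M_X}{L}.
\end{align*}
We have $\expop[\ell(U)]=\entop(P_U)\geq\entop(P_X)$, and every positive value of $P_X$ is at least $1/M_X$. Hence
\begin{align}
\bar R\leq R,\qquad\bar R\leq\Rhv.\label{eq:order}
\end{align}
For a fixed-to-variable length encoder, $M_X\leq2^m$, so that
\begin{align}
\bar R\leq\Rhv\leq R.\label{eq:orderfixed}
\end{align}
Limits are taken along sequences of encoders, whose index we suppress. The smallest limits of $R$, $\bar R$, and $\Rhv$ that are possible with $\Delta\to0$ are the \emph{resolvability} $S(P_Y)$, the \emph{mean resolvability} $\bar S(P_Y)$, and the \emph{Han--Verd\'u resolvability} $\Shv(P_Y)$, respectively.

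\begin{proposition}[{\cite[Prop.~1, Remark~2]{source}}]\label{prop:main}
Every distribution $P_Y$ on a finite alphabet satisfies
\begin{align*}
S(P_Y)=\bar S(P_Y)=\Shv(P_Y)=\entop(P_Y).
\end{align*}
One sequence of fixed-to-variable length encoders attains all three values.
\end{proposition}

We first remove two degenerate cases. If $\Delta<\infty$, the encoder never emits a letter of target probability zero. Deleting the branches labeled by such letters, or attaching them as unused leaves, changes neither $\Delta$ nor the rates. We may therefore assume that $P_Y$ is positive on $\sety$. If only one letter $a$ remains, mapping both words of $\{0,1\}$ to $k$ copies of $a$ gives $\Delta=\bar R=\Rhv=0$ and $R=1/k\to0$, which settles this case. From now on, $|\sety|\geq2$ and
\begin{align*}
\mu:=\min_{a\in\sety}P_Y(a)>0.
\end{align*}

\section{Converse}
\label{sec:converse}

The next proposition is the implication that \cite{source} takes from \cite{revisited}. It needs only the normalized divergence to vanish, and it assumes nothing about the growth of $L$.

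\begin{proposition}\label{prop:rate}
If $\Delta/L\to0$, then $\bar R\to\entop(P_Y)$.
\end{proposition}
\begin{IEEEproof}
For real $t$, define a distribution $Q_t$ on $\sety$ by
\begin{align*}
Q_t(a):=P_Y(a)^t\,2^{-\phi(t)},\qquad
\phi(t):=\log\sum_{a\in\sety}P_Y(a)^t.
\end{align*}
Multiplying over the letters of a word gives $Q_t^\setx(x)=P_Y^\setx(x)^t\,2^{-\ell(x)\phi(t)}$. Therefore
\begin{align*}
0&\overset{\mathrm{(a)}}{\leq}\kl(P_X\Vert Q_t^\setx)\\
&\overset{\mathrm{(b)}}{=}t\bigl[\entop(P_X)+\Delta\bigr]+L\phi(t)-\entop(P_X)
\end{align*}
where (a) holds because $Q_t^\setx$ is a distribution and (b) uses \eqref{eq:cross}. Dividing by $L$, we obtain
\begin{align}
(1-t)\bar R\leq\phi(t)+t\,\frac{\Delta}{L}.\label{eq:key}
\end{align}
Fix $s<1<t$ and apply \eqref{eq:key} to both values. As $\Delta/L\to0$,
\begin{align*}
\frac{\phi(t)}{1-t}\leq\liminf\bar R\leq\limsup\bar R\leq\frac{\phi(s)}{1-s}.
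\end{align*}
Since $\phi(1)=0$, both outer terms tend to $-\phi'(1)=\entop(P_Y)$ as $s,t\to1$.
\end{IEEEproof}

Because $L\geq1$, Prop.~\ref{prop:rate} applies whenever $\Delta\to0$. By \eqref{eq:order}, none of the three rates can then have a limit below $\entop(P_Y)$. This is the converse part of Prop.~\ref{prop:main}.

\section{Fixed-to-Variable Length Resolution Code}
\label{sec:code}

As in \cite{source}, we combine a Tunstall codebook \cite{tunstall} with a quantization to multiples of $2^{-m}$.

\subsection{Codebook}

Start from the empty word and repeatedly split a word of greatest target probability. Stop after any positive number of splits and write $|\setx|=2^n$, where $n$ is real. The following is the usual argument for Tunstall's bound.

Let $\tau$ be the probability of the last word that was split. The greatest probability never increases, so every codeword has probability at most $\tau$ and its parent has probability at least $\tau$. All values of $P_Y^\setx$ thus lie in $[\mu\tau,\tau]$, and so does their average $2^{-n}$. Consequently,
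\begin{align}
\mu2^{-n}\leq P_Y^\setx(x)\leq2^{-n}/\mu,\qquad x\in\setx.\label{eq:flat}
\end{align}

\subsection{Mapping}

We use the standard interval mapping, cf.\ \cite{hanhoshi}. Partition $[0,1)$ into half-open intervals of lengths $P_Y^\setx(x)$, $x\in\setx$. Map $u\in\{0,1\}^m$ to the codeword whose interval contains the binary fraction $0.u_1\dotso u_m$. An interval of length $p$ contains at most $2^mp+1$ of these fractions, so
\begin{align}
P_X(x)\leq P_Y^\setx(x)+2^{-m},\qquad x\in\setx.\label{eq:round}
\end{align}
We use no other property of the mapping. The analysis therefore also covers the quantizer in \cite[Sec.~IV]{source}.

\section{Achievability}
\label{sec:achievability}

\begin{proposition}[{\cite[Prop.~4]{source}}]\label{prop:ach}
Consider encoders with $\setu=\{0,1\}^m$ that satisfy \eqref{eq:flat} and \eqref{eq:round}, and let $q:=m-n$.
\begin{enumerate}
\item $q\to\infty$ implies $\Delta\to0$.
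\item $q\to\infty$ and $q/n\to0$ together imply $R\to\entop(P_Y)$.
\end{enumerate}
\end{proposition}

\subsection{Informational Divergence}

This step is the same as in \cite{source}. By \eqref{eq:round} and the lower bound in \eqref{eq:flat}, the ratio $P_X(x)/P_Y^\setx(x)$ never exceeds $1+2^{-q}/\mu$. Thus
\begin{align*}
0\leq\Delta\leq\log(1+2^{-q}/\mu),
\end{align*}
which gives statement 1).

\subsection{Rate}

By \eqref{eq:flat}, $-\log P_Y^\setx(x)$ is within $\log(1/\mu)$ of $n$ for every codeword. Averaging and using \eqref{eq:cross}, we get
\begin{align}
\bigl|\entop(P_X)+\Delta-n\bigr|\leq\log(1/\mu).\label{eq:entropy}
\end{align}
Under the assumptions of statement 2), we have $n\to\infty$, $m/n\to1$, and $\Delta\to0$. Hence $\entop(P_X)/m\to1$ by \eqref{eq:entropy}, and Prop.~\ref{prop:rate} yields
\begin{align*}
R=\frac{m}{\entop(P_X)}\,\bar R\to\entop(P_Y).
\end{align*}
This gives statement 2).

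Finally, let the number of splits tend to infinity and choose $m=\lceil n+\sqrt n\,\rceil$. Then $\Delta\to0$, and $R$ and $\bar R$ tend to $\entop(P_Y)$. By \eqref{eq:orderfixed}, so does $\Rhv$. The proof of Prop.~\ref{prop:main} is complete.

\section{Discussion}
\label{sec:discussion}

\begin{itemize}
\item The derivation of \eqref{eq:key} replaces the node-by-node analysis of \cite{revisited,trees}. The tree enters only through $\sum_xQ_t^\setx(x)=1$. Variable lengths cause no extra work, because the normalization of $Q_t$ contributes the term $\ell(X)\phi(t)$, whose mean is $L\phi(t)$.
\item The distribution $Q_t$ does not depend on the encoder. In contrast to \cite{revisited,trees,schulte}, we never need to show that letter distributions approach $P_Y$. This is why Pinsker's inequality and the continuity of entropy drop out. The only analytic step left is to differentiate $\phi$ at $1$.
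\item In \cite[Sec.~V]{source}, the rate is bounded by a sum of two terms, one of which is controlled by the source coding theorem, and the converse supplies the matching lower bound. The two-sided estimate \eqref{eq:entropy} gives the limit in one step.
\end{itemize}

\end{document}
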